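# A Scale-Free Approximation Algorithm for Training a One-Node ReLU Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Wang and Xie studied the training of one ReLU node when the labels come from a ReLU perturbed by Gaussian noise. Their approximation ratio exceeds $3/2$, grows with the signal, and diverges as the noise vanishes. We give a randomized polynomial-time algorithm with ratio $1+\tilde O(\sqrt{p/n})$ for $n$ samples in dimension $p$. The bound holds for every set of inputs, every weight vector and every noise level. It involves no norm, margin, condition number or bit length. The main tool is a peeling procedure that can reuse the same noisy labels across polynomially many adaptive changes of scale, at only a polylogarithmic cost. The same procedure learns halfspaces with Massart noise of rate $\eta$ to error $\eta+\varepsilon$, in polynomial time, from $\tilde O(p/\varepsilon^2)$ samples and with no margin assumption.

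## 1 Introduction

Given samples $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$, training a single ReLU node means solving
$$
z^{\rm OPT}=\min_{\beta,\beta_0}\ \frac1n\sum_{i=1}^n\big(\max\{0,X_i^\top\beta+\beta_0\}-Y_i\big)^2. \tag{One-Node-ReLU}
$$
For arbitrary labels this problem is NP-hard [1], even to approximate [2]. Dey, Wang and Xie [1] therefore also considered labels produced by a true ReLU plus $N(0,\gamma^2)$ noise. They gave the asymptotic approximation ratio
$$
\frac32+\frac{2+2\Delta^2}{\sqrt{2\pi}\,\gamma},
$$
where $\Delta^2$ is the variance of the true pre-activation, and conjectured that this guarantee cannot be improved.

Their results leave a discontinuity. At $\gamma=0$ the problem is solvable exactly, yet the ratio tends to infinity as $\gamma\to0$. The difficulty comes from very negative pre-activations. The labels do not reveal their size, but the usual convex surrogates multiply the noise by them. We show that this dependence on scale can be removed entirely, with a number of samples nearly linear in the dimension.

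We work in the bit model. The inputs $X_i$ are rational. The algorithm receives an integer $b$ bounding the bit length of their entries, $|\log_2\gamma|$, and $\log_2(1+\|Y\|_\infty)$, and it reads polynomially many bits of each label. Only the running time depends on $b$.

Section 2 states the results and compares them with the literature. Section 3 concludes, and Section 4 contains the proofs.

## 2 Main Theoretical Results

Throughout, $1\le p\le n$, $d=p+1$, and $n$ exceeds an absolute constant. Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, and let $\circ$ be the coordinatewise product. We identify a parameter with its vector of pre-activations in
$$
V=\{(X_i^\top\beta+\beta_0)_{i\le n}:\ \beta\in\mathbb R^p,\ \beta_0\in\mathbb R\}.
$$

### 2.1 Training One-Node-ReLU With an Underlying Statistical Model

**Assumption 1.** The inputs $X_i$ and the vector $v^*\in V$ are arbitrary. The labels are $Y=\theta+\epsilon$, where $\theta=v^*_+$, $\epsilon\sim N(0,\gamma^2I)$, and $\gamma>0$ is unknown.

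The objective value and the prediction error of $v\in V$ are
$$
z(v)=\tfrac1n\|v_+-Y\|_2^2,\qquad {\rm PE}(v)=\tfrac1n\|v_+-\theta\|_2^2 .
$$

**Theorem 1 (Scale-Free Approximation Ratio).** There are an absolute constant $C$ and a randomized algorithm with running time ${\rm poly}(n,b)$ whose output $\hat v\in V$ has the following property. Under Assumption 1, with probability at least $1-1/n$,
$$
{\rm PE}(\hat v)\le C\gamma^2\sqrt{p/n}\,\log^7n ,
$$
and, if $n\ge Cp\log n$,
$$
z(\hat v)\le\big(1+C\sqrt{p/n}\,\log^7n\big)\,z^{\rm OPT}.
$$

**Corollary 1 (Generalization Error).** Let the $X_i$ be i.i.d. from any distribution on $\mathbb Q^p$. Let $f^*$ and $\hat f$ be the true and the fitted ReLU. With probability at least $1-2/n$,
$$
\mathbb E_X\min\{\gamma^2,(\hat f(X)-f^*(X))^2\}=O\big(\gamma^2\sqrt{p/n}\,\log^7n\big).
$$

Some truncation is needed here, because a rare unseen input can have arbitrarily large error.

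**Comparison with related results from the literature.** Theorem 1 disproves the conjecture of [1], uniformly over all instances. The uniformity is what is new. For a fixed bounded distribution and $n\to\infty$, vanishing excess error already follows from the matching loss [3] and GLM-tron [4]. The error bound in [4] is $\tilde O(W/\sqrt n)$, for inputs in the unit ball and weights of norm $W$. The distribution-independent algorithm of [5] also has sample complexity polynomial in the norm. The algorithm of [6] rescales the data, as ours does, but in a model where most labels are exact. The results of [7, 8] allow arbitrary labels but restrict the input distribution. To our knowledge, Theorem 1 is the first polynomial-time guarantee of vanishing error under Assumption 1 that depends only on $n$, $p$ and $\gamma$.

### 2.2 The Algorithm

The algorithm has two stages. *Screening* sets aside all extremely negative samples while losing little of the signal. *Fitting* solves the remaining problem, whose range of scales is polynomial. Put
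$$
L=\lceil C_0\sqrt{\log n}\rceil,\qquad \Lambda=L^9,\qquad T=n^4,\qquad M=n^7 .
$$
A quantity is *negligible*, written ${\rm negl}$, if it is at most $n^ce^{-L^2/c}$ for an absolute constant $c$ independent of $C_0$. We take the constant $C_0$ so large that every such quantity below is at most $n^{-20}$.

**Peeling.** For $A\subseteq[n]$, let $\rho_A$ be the least integer power of two that is at least $2\sqrt{d/|A|}$, with $\rho_\emptyset=\infty$.

**Lemma 1 (Rescaling).** For nonempty $A$, one can compute in polynomial time, without the labels, weights $w_A\in[0,1]^n$ supported on $A$ such that:

1. some index $i_A$ has weight $1$;
2. the orthogonal projection $\Pi_A$ onto $U_A=\{w_A\circ v:v\in V\}$ has diagonal entries at most $\rho_A^2$.

We omit the subscript $A$ when it is clear. Vectors in $\mathbb R\times U_A$ have an extra coordinate $0$. A vector in $\mathbb R^n$ has the value zero there, and $|u|=\sum_{i=1}^n|u_i|$ omits it.

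Suppose that each $A$ comes with a polytope $P_A\subseteq\mathbb R\times U_A$ inside the unit $\ell_1$ ball and a convex piecewise-linear function $r_A$. For $c\in\mathbb R^{n+1}$ define
$$
u_A(c)=\arg\max_{u\in P_A}\{\langle c,u\rangle-r_A(u)\},\qquad
\bar u_A(c)=\mathbb E\,u_A(c+\xi),\quad \xi\sim N(0,I_{n+1}).
$$
The maximizer is unique for almost every $c$.

> **Algorithm 1 (Peeling).**
> *Input:* labels $y\in\mathbb R^n$, a starting set $A$, and a cutoff $\rho_{\max}\le1$.
>
> Repeat at most $T$ times, while $\rho=\rho_A\le\rho_{\max}$:
>
> 1. Draw $\xi'\sim N(0,I_{n+1})$ and set $u=\bar u_A(y+\xi')$.
> 2. Draw $\tau$ uniformly from $\{1/M,2/M,\dots,1\}$ and a standard Gaussian $\zeta$ in $\mathbb R\times U_A$. Set $Z=(L\rho/\tau)u+\zeta$.
> 3. For each $i\in A$, draw $\zeta_i'\sim N(0,\rho^2-\Pi_{ii})$. If $|Z_i+\zeta_i'|>2L\rho$, *mark* $i$ with the sign of $Z_i+\zeta'_i$.
> 4. Remove the marked indices from $A$. If $Z_0>2L$, remove $i_A$ as well.

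Write $A_t$ and $\rho_t$ for the values in round $t$. The set $A_t$ depends on the labels, and the weights can change completely between rounds. The key fact is that the noise stays small in the resulting directions.

**Proposition 1 (Reuse of Labels).** Let the $y_j$ be independent. Suppose each is either a Gaussian of variance one, or a $\pm1$ variable plus an independent $N(0,1)$. For every $A$, fix $f_A\in U_A$ with $\|f_A\|_1\le1$. Except with negligible probability, every round satisfies
$$
|\langle y-\mathbb Ey,\ f_{A_t}\rangle|\le\Lambda\rho_t/4 .
$$

**Screening.** Section 4.6 reduces Assumption 1 to the case of three independent label vectors $y^{\rm c},y,y^{\rm f}\sim N(\theta,I)$. We condition on $y^{\rm c}$ and assume $\|y^{\rm c}-\theta\|_\infty\le L$, which fails with negligible probability.

Run Algorithm 1 on $y$, with $A_1=\{i:y_i^{\rm c}\le L\}$, $\rho_{\max}=1$, and
$$
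P_A=\{u\in\mathbb R\times U_A:\ u_0\ge0,\ u_1,\dots,u_n\le0,\ u_0/\rho_A+|u|=1\},\qquad r_A(u)=\Lambda u_0 .
$$
Let $N$ consist of the marked indices and those left in $A$ at the end. Let $B=[n]\setminus N$.

**Proposition 2 (Screening).** With probability $1-O(1/L)$,
$$
v_i^*\ge-n^2\quad(i\in B),\qquad \sum_{i\in N}\theta_i\le L^{10}\sqrt{nd}.
$$

**Fitting.** On this event $v^*$ lies in
$$
K=\Big\{v\in V:\ \|v_+-y^{\rm c}\|_\infty\le L,\quad v_i\ge-n^2\ (i\in B),\quad \sum_{i\in N}(v_i)_+\le\lceil L^{10}\sqrt{nd}\rceil\Big\}.
$$
The first condition confines each $v_i$ to an interval, so $K$ is a polyhedron. If $B=\emptyset$, return any point of $K$.

Otherwise, let the columns of $H$ be a basis for the restriction of $V$ to $B$. For positive $a\in\mathbb R^B$, let $\ell_i(a)$ be the $i$th diagonal entry of the projection onto the range of ${\rm diag}(a)^{-1}H$. For $i\in B$ put
$$
s_i(v)=y_i^{\rm c}+2L-v_i,\qquad \omega_i(a)=\ell_i(a)+d/n,
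$$
and let
$$
F(a)=\tfrac12\log\det\big(H^\top{\rm diag}(a)^{-2}H\big)-\frac dn\sum_{i\in B}\log a_i .
$$

> **Algorithm 2 (Fitting).**
> Set $J=\lceil\log_2(2n^2)\rceil$, $\kappa=\lceil L^2\sqrt{n/d}\rceil$ and $a^0=2n^2\mathbf 1$. Split $y^{\rm f}$ into independent copies $y^1,\dots,y^J\sim N(\theta,JI)$, as in Section 4.6.
>
> For $t=1,\dots,J$:
>
> 1. With $a=a^{t-1}$, form
> $$\Psi_t(v)=\sum_{i\in B}\frac{\frac12(v_i)_+^2-y_i^tv_i+\kappa\,\omega_i(a)s_i(v)}{a_i}+8\kappa F\Big(\frac{a+s(v)}2\Big).$$
> 2. Find $v^t\in K$ with $\langle\nabla\Psi_t(v^t),v^t-v\rangle\le1$ for all $v\in K$.
> 3. Set $a^t=(a^{t-1}+s(v^t))/2$.
>
> Return $\bar v=\sum_{t=1}^J2^{t-1}v^t/(2^J-1)$.

**Proposition 3 (Fitting).** Algorithm 2 runs in polynomial time. If $v^*\in K$, then except with negligible probability $\|\bar v_+-\theta\|_2^2=O(L^{11}\sqrt{nd})$.

**Comparison with related results from the literature.** Several ingredients are known.

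- Removing points by thresholding the solution of a convex program comes from [9, 10]. Lemma 1 is the Forster decomposition of [11].
- Stability as a protection against adaptive reuse of data is the subject of [12]. Charging a point's influence to its probability of removal goes back to private set cover [13].
- Gaussian smoothing of a linear optimizer is standard in online learning [14].
- The function $F$ is Vaidya's combined volumetric and logarithmic barrier [15], and the first two terms of $\Psi_t$ are the matching loss [3].

The main new step is Lemma 3. It bounds the influence of each label on a whole round by the probability that this label is removed in that round.

### 2.3 Training a Threshold Node With Massart Noise

**Theorem 2 (Massart Halfspaces).** Let $(X,Y)\in\mathbb Q^p\times\{\pm1\}$ satisfy
$$
\mathbb P\big(Y\ne{\rm sign}(X^\top\beta^*+\beta_0^*)\mid X\big)\le\eta,
$$
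where the rational number $\eta<1/2$ is known and the law of $X$ is arbitrary. From $n$ i.i.d. samples one can construct a randomized classifier whose error, with probability at least $1-1/n$, is at most
$$
\eta+O\big(\sqrt{p/n}\,\log^5n\big).
$$
Construction and evaluation take time polynomial in the bit length of their inputs.

**Comparison with related results from the literature.** Theorem 2 gives error $\eta+\varepsilon$ from $\tilde O(p/\varepsilon^2)$ samples. The earlier efficient distribution-free learners [9, 10, 11] need a larger polynomial in the dimension, even for random classification noise; see the discussion in [16]. With margin $\lambda$, the bound $\tilde O(1/(\lambda\varepsilon)^2)$ is known [17, 18], and the case without a margin is left open in [17]. The statistical query lower bound of [16] is evidence that efficient algorithms need the factor $\varepsilon^{-2}$.

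## 3 Conclusions

In the Gaussian statistical model, One-Node-ReLU has a polynomial-time $(1+\varepsilon)$-approximation once $n\ge(p/\varepsilon^2)\,{\rm polylog}(p/\varepsilon)$, whatever the inputs and the true weights are.

Three questions remain. The exact minimizer has prediction error $O(\gamma^2p\log n/n)$, and we prove no computational lower bound separating this from Theorem 1. Our ReLU algorithm uses Gaussianity to split the labels, so general noise needs a further idea. Finally, the running time is a large polynomial, and we have not tried to make the method practical.

## 4 Proofs of Results Presented in Section 2

### 4.1 Proof of Lemma 1

We use the following theorem of Diakonikolas, Kane and Tzamos [11]. Given $m$ nonzero rational vectors $x_i\in\mathbb R^d$, one can compute in polynomial time:

- a subspace $E$, of some dimension $k\ge1$, containing $m'\ge km/d$ of them;
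- an invertible linear map $Q$ of $E$ such that the unit vectors $q_i=Qx_i/\|Qx_i\|_2$, for $x_i\in E$, satisfy $\sum q_iq_i^\top\succeq\frac{m'}{2k}I_E$.

Apply this to $x_i=(X_i,1)$, $i\in A$. Give weight $1/\|Qx_i\|_2$ to the points in $E$, and weight zero to all others. The nonzero diagonal entries of the projection are
$$
q_i^\top\Big(\sum_jq_jq_j^\top\Big)^{-1}q_i\le 2k/m'\le2d/|A|.
$$
Rounding the weights up to rationals within a factor $\sqrt2$ at most doubles these entries. Finally, divide by the largest weight. ∎

### 4.2 Basic Properties of Algorithm 1

Quantities belonging to a round that is not executed are taken to be zero.

**Marks.** The noise $\zeta_i+\zeta_i'$ has law $N(0,\rho^2)$. Thus $i$ receives the mark ${\rm sign}(u_i)$ when $L|u_i|/\tau+G>2L$, where $G\sim N(0,1)$. For $|G|\le L$, this means $\tau<L|u_i|/(2L-G)$. Put $c_L=\mathbb E[L/(2L-G);\,|G|\le L]\in[1/4,1]$. Given $y$, the past and $u$,
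$$
\big|\,\mathbb P\big(i\text{ is marked }{\rm sign}(u_i)\big)-c_L|u_i|\,\big|\le2/M, \tag{1}
$$
and any other mark has negligible probability.

**Summing over removals.** The values $\rho_t$ are nondecreasing. Let $\rho_{(j)}$ be the value in the last executed round in which $j\in A$, or zero if there is none. Ordering the indices by this round gives
$$
\sum_j\rho_{(j)}\le\sum_{m=1}^n4\sqrt{d/m}\le8\sqrt{nd}. \tag{2}
$$

**Termination.** Call $\xi\in\mathbb R^{n+1}$ *typical* if $|\xi_0|\le L$ and $\|\Pi\xi\|_\infty\le L\rho$. A standard Gaussian is typical except with negligible probability. For $u\in\mathbb R\times U_A$,
$$
\langle\xi,u\rangle=\xi_0u_0+\langle\Pi\xi,u\rangle,\qquad |\langle\Pi\xi,u\rangle|\le\|\Pi\xi\|_\infty|u| . \tag{3}
$$
Let $\mathcal G$ be the event that both of the following hold:

- in every round $\xi'$ is typical, $|\zeta_0|\le L$, and $|\zeta_i+\zeta_i'|\le L\rho$ for all $i\in A$;
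- at least $n$ of the $T$ thresholds $\tau$, drawn in advance, are below $n^{-2}/3$.

Its complement has negligible probability. On $\mathcal G$, a round with $\tau<n^{-2}/3$ removes an index whenever
$$
\max\{\rho u_0,|u_1|,\dots,|u_n|\}\ge n^{-2}. \tag{4}
$$
So if $\mathcal G$ holds and every round satisfies (4), the algorithm ends with $\rho_A>\rho_{\max}$.

**Implementation.** In both applications $u_A(c)$ is found by linear programming. Replace $\bar u_A$ by the mean of $n^{30}$ samples. The error lies in $\mathbb R\times U_A$ and has expected norm at most $n^{-15}$. It therefore changes the law of $Z$ by at most $LMn^{-15}$ in total variation.

Each linear program and each comparison is decided by the signs of at most exponentially many affine functions of Gaussian vectors. Hence polynomially many bits of the labels and Gaussians suffice. The implemented algorithm is then within total variation $n^{-3}$ of Algorithm 1, and we analyze the latter.

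### 4.3 Proof of Proposition 1

**Lemma 2.** For every $c$ and $j$, with $\xi'\sim N(0,I_{n+1})$,
$$
\mathbb E\|\partial_j\bar u_A(c+\xi')\|_2\le2L^2\,\mathbb E|\bar u_{A,j}(c+\xi')|+{\rm negl}.
$$

*Proof.* The optimal value of the program defining $u_A(c)$ is convex and Lipschitz in $c$, with gradient $u_A(c)$ almost everywhere. So $\bar u_A$ is the gradient of a smooth function, and its Jacobian is symmetric. Therefore $\partial_j\bar u_A=\nabla\bar u_{A,j}$.

Let $\phi(x)=\bar u_{A,j}(c+x)$. This is the Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$, applied to the function $x\mapsto u_{A,j}(c+\sqrt2x)$, which is bounded by one. The operator multiplies the Hermite component of degree $k$ by $2^{-k/2}$. If $Q$ is the part of $\phi$ of degree at most $L^2$, it follows that
$$
\mathbb E(\phi-Q)^2\le2^{-L^2},\qquad \mathbb E\|\nabla(\phi-Q)\|_2^2\le L^22^{-L^2}.
$$

For $Q$ we use a standard rotation argument (see [19] for inequalities of this kind). Let $x,x'$ be independent standard Gaussians. Then $R(t)=Q(x\cos t+x'\sin t)$ is a trigonometric polynomial of degree at most $L^2$. Bernstein's inequality in $L^1$ gives $\int_0^{2\pi}|R'|\le L^2\int_0^{2\pi}|R|$. Taking expectations and using rotation invariance,
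$$
\sqrt{2/\pi}\;\mathbb E\|\nabla Q\|_2\le L^2\,\mathbb E|Q|.
$$
Together with the bounds on $\phi-Q$, this proves the lemma. ∎

The *history* $\mathcal H_t$ consists of $(\tau,Z,\zeta')$ from the rounds before $t$. It determines $A_t$ and the marks made so far, and it does not include $\xi'$ or $u$.

Given $y$, $\mathcal H_t$ and $\tau$, the density of $Z$ on $\mathbb R\times U_A$ is
$$
q(Z\mid y)=\mathbb E_{\xi'}\,\varphi\big(Z-(L\rho/\tau)\bar u_A(y+\xi')\big),
$$
where $\varphi$ is the standard Gaussian density. Define the *scores*
$$
\sigma_j^t=\frac{\partial}{\partial y_j}\log q(Z\mid y),\qquad S_j^t=\sum_{k<t}\sigma_j^k.
$$
The densities $q$ are the only factors in the law of the history that depend on $y$. They are Gaussian mixtures whose means are bounded and have bounded derivatives. So we may differentiate under the integral sign: if $h(y,\mathcal H_t)$ is bounded and uniformly Lipschitz in $y$, then
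$$
\partial_j\mathbb E[h\mid y]=\mathbb E[\partial_jh+hS_j^t\mid y]. \tag{5}
$$
On the right, $\partial_jh$ is taken with the history held fixed.

**Lemma 3.** Fix $y$ and $j$. Then $\mathbb E(\sigma_j^t)^2\le1$, and $\sigma_j^t=0$ if $j\notin A_t$. Except with negligible probability,
$$
\sum_t|\sigma_j^t|/\rho_t\le L^8 .
$$

*Proof.* Condition on $\mathcal H_t$. We can differentiate $q$ either by shifting $\xi'$ or by the chain rule. Since $\bar u_A(y+\xi')$ depends on $\xi'$ only through $\xi_0'$ and $\Pi\xi'$, the two methods give
$$
\sigma_j^t=\mathbb E\big[(\Pi\xi')_j\mid Z,\tau\big]
=\frac{L\rho}{\tau}\,\mathbb E\big[\langle\zeta,\partial_j\bar u_A(y+\xi')\rangle\mid Z,\tau\big].
$$
By the first expression and Jensen's inequality, $\sigma_j^t$ is sub-Gaussian with variance proxy $\Pi_{jj}\le\rho^2$. This proves the first two claims. It also gives $|\sigma_j^t|\le L\rho$ except with negligible probability.

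Suppose $j\in A_t$, and let $\pi$ be the conditional probability that $j$ is removed in this round. By (1), $\mathbb E|u_j|\le4(\pi+2/M)$. Also $\mathbb E[1/\tau]\le1+\log M\le L^2$. The second expression and Lemma 2 now give
$$
\mathbb E|\sigma_j^t|\le L^3\rho\,\big(2L^2\mathbb E|u_j|+{\rm negl}\big)\le8L^5\rho\,(\pi+3/M).
$$

Put $x_t=\min\{|\sigma_j^t|/\rho_t,L\}/(16L^5)\le1$. Since $e^x\le1+2x$ on $[0,1]$,
$$
\mathbb E\big[e^{x_t}\mathbf 1\{j\text{ survives round }t\}\mid\mathcal H_t\big]\le1-\pi+2\,\mathbb E[x_t\mid\mathcal H_t]\le1+3/M .
$$
Iterating,
$$
\mathbb E\Big[\exp\Big(\sum_{k<t}x_k\Big);\ j\in A_t\Big]\le(1+3/M)^T\le2.
$$
By Markov's inequality and a union bound, except with negligible probability, $\sum_{k<t}x_k\le L^2$ whenever $j\in A_t$. The last round containing $j$ adds at most one. The lemma follows because $16L^5(L^2+1)\le L^8$. ∎

By Lemma 3, except with negligible probability,
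$$
|S_j^t|\le L^8\rho_{(j)},\qquad\text{and}\qquad |S_j^t|\le L^8\rho_t\ \text{ if round $t$ is executed}. \tag{6}
$$
Moreover $\mathbb E(S_j^t)^2\le T^2$. By Cauchy–Schwarz, we may use (6) inside (5) at negligible cost whenever $h$ is polynomially bounded.

*Proof of Proposition 1.* Let $g=y-\mathbb Ey$. Each coordinate satisfies an integration by parts formula
$$
\mathbb E[g_jh(y_j)]=\mathbb E[k_j(y_j)h'(y_j)],\qquad 0\le k_j\le8 . \tag{7}
$$
For a Gaussian, $k_j=1$. In the other case, let $\pi_\pm$ be the probabilities of $\pm1$, and let $p_j$ be the density of $y_j$. The $\pm1$ variable contributes $2\pi_+\pi_-\mathbb E[h(1+G)-h(-1+G)]$ to the left side of (7). Hence
$$
k_j(x)=1+\frac{2\pi_+\pi_-}{p_j(x)}\int_{-1}^1\varphi(x-r)\,dr\le1+4\sqrt e<8.
$$
Here we used $\varphi(x-r)\le\sqrt e\,\max_\pm\varphi(x\pm1)$ for $|r|\le1$.

Fix $t$, restrict all expectations to the event that round $t$ is executed, and write $f=f_{A_t}$. Since $f=\Pi f$,
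$$
\|f\|_2\le\sum_i|f_i|\sqrt{\Pi_{ii}}\le\rho.
$$
Put
$$
W=\langle g,f\rangle/\rho,\qquad a=8L^8+9L,\qquad \psi(x)=\min\{1,e^{L(x-a)}\}.
$$
Apply (7) and (5) to $h=\psi(W)f_j/\rho$, and sum over $j$. Using $0\le\psi'\le L\psi$ and (6), we obtain
$$
\mathbb E[W\psi(W)]\le(8L+8L^8)\,\mathbb E\psi(W)+{\rm negl}.
$$
Equivalently, $\mathbb E[(W-a+L)\psi(W)]\le{\rm negl}$. For every real $x$,
$$
(x-a+L)\psi(x)\ge L\,\mathbf 1\{x\ge a\}-e^{-L^2}.
$$
So $\mathbb P(W\ge a)$ is negligible. The same holds for $-f$, and $a\le\Lambda/4$. A union bound over the rounds finishes the proof. ∎

### 4.4 Proof of Proposition 2

Outside $A_1$ we have $v_i^*>0$. On $A_1$ we have $\theta_i\le2L$.

Every $u\in P_A$ has either $|u|\ge1/2$ or $\rho u_0\ge\rho^2/2\ge1/n$, so (4) always holds. On $\mathcal G$, fewer than $4d$ indices are therefore left at the end.

**No extremely negative sample enters $B$.** Let
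$$
f_A=\frac{w_A\circ(v^*-3L\mathbf 1)}{\|w_A\circ(v^*-3L\mathbf 1)\|_1}.
$$
Since $\mathbf 1\in V$ and $v_i^*\le2L$ on $A_1$, we have $(0,f_A)\in P_A$. Assume that $\mathcal G$ and the conclusion of Proposition 1 hold, and consider a round with $v^*_{i_A}<-n^2$.

The denominator of $f_A$ is then at least $n^2$. Also $\theta_i|v_i^*-3L|\le3L^2$ on $A$. Thus $|\langle\theta,f_A\rangle|\le3L^2/n\le\rho$.

Take any typical $\xi$, and consider the program with cost vector $y+\xi'+\xi$. By (3), its value at $(0,f_A)$ is at least $-(\Lambda/4+1+2L)\rho$. Its value at $(\rho,0)$ is at most $-(\Lambda-2L)\rho$, so $(\rho,0)$ is not optimal.

The objective is linear, and every vertex of $P_A$ other than $(\rho,0)$ has zeroth coordinate zero. Averaging over $\xi$ shows that $u_0$ is negligible. Hence $Z_0\le LMu_0+L\le2L$, and $i_A$ is not removed unmarked. This proves the first claim.

**Little signal enters $N$.** Write $\chi=\xi+\xi'$ and $\tilde u=u_A(y+\chi)$. Let
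$$
h=h(y,A_t)=\mathbb E_{\xi,\xi'}\tilde u.
$$
Comparing $\tilde u$ with $(\rho,0)$, and using $\tilde u_0=\rho(1-|\tilde u|)$, gives
$$
-\langle y,\tilde u\rangle\le\big(\Lambda\rho+|\chi_0|\rho+\|\Pi\chi\|_\infty\big)|\tilde u| .
$$
Since $|\cdot|$ is linear on $P_A$, averaging yields
$$
-\langle y,h\rangle\le(\Lambda+4L)\rho|h|+{\rm negl}.
$$
Gaussian integration by parts in $\xi$ gives
$$
\sum_{j=1}^n\partial_jh_j=\mathbb E_{\xi,\xi'}\langle\Pi\xi,\tilde u\rangle\le L\rho|h|+{\rm negl}.
$$
By (5), (6) and (7), it follows that
$$
\mathbb E\langle y-\theta,h\rangle\le(L+L^8)\,\mathbb E[\rho|h|]+{\rm negl}.
$$
Since $h_i\le0$ for $i\ge1$, combining the two estimates gives
$$
\mathbb E\sum_i\theta_i|h_i|\le2\Lambda\,\mathbb E[\rho|h|]+{\rm negl}.
$$

Multiply by $c_L$, apply (1), and sum over the rounds. The errors from (1) total $O(\Lambda nT/M)=o(1)$. By (2),
$$
\mathbb E\sum_{i\ \rm marked}\theta_i\le2\Lambda\,\mathbb E\sum_{i\ \rm marked}\rho_{(i)}+1\le16\Lambda\sqrt{nd}+1 .
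$$
The indices left at the end contribute at most $8Ld+{\rm negl}$ in expectation. So $\mathbb E\sum_{i\in N}\theta_i=O(L^9\sqrt{nd})$, and Markov's inequality gives the second claim. ∎

### 4.5 Proof of Proposition 3

For $v\in K$ and $i\in B$,
$$
L+(v_i)_-\le s_i(v)\le3L+(v_i)_-\le2n^2 . \tag{8}
$$
In particular, $L\le a_i^t\le2n^2$ for all $t$.

**Running time.** By Cauchy–Binet, the determinant in $F$ is a nonnegative combination of the log-convex functions $\prod_{i\in I}a_i^{-2}$. Thus $F$ is convex, and so is $\Psi_t$. Differentiation gives
$$
\partial_iF(a)=-\omega_i(a)/a_i,\qquad \sum_{i\in B}\omega_i(a)\le2d,\qquad |\partial_j\ell_i(a)|\le2/a_j .
$$
The function $\Psi_t$ depends only on the coordinates in $B$. These range over a set of diameter ${\rm poly}(n)$, on which $\nabla\Psi_t$ is ${\rm poly}(n)$-Lipschitz.

Within $k$ steps, the Frank–Wolfe method reaches duality gap $O(\text{Lipschitz constant}\cdot\text{diameter}^2/k)$ [20]. This gap is the quantity bounded in step 2. So polynomially many linear programs over $K$ suffice.

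**Error on $N$.** We have $\bar v,v^*\in K$, so $\|\bar v_+-\theta\|_\infty\le2L$. Hence
$$
\sum_{i\in N}((\bar v_i)_+-\theta_i)^2\le2L\sum_{i\in N}((\bar v_i)_++\theta_i)=O(L^{11}\sqrt{nd}).
$$

**One round.** From now on, sums over $i$ run over $B$. Define
$$
D_i(x)=\tfrac12(x_+-\theta_i)^2+\theta_ix_-,\qquad m_t=\sum_i\frac{\omega_i(a^t)s_i(v^*)}{a_i^t}.
$$
The function $D_i$ is convex and nonnegative, with $D_i'(x)=x_+-\theta_i$ and $D_i(v_i^*)=0$. Therefore
$$
D_i(x)\le(x_+-\theta_i)(x-v_i^*).
$$

Fix $t$ and write
$$
a=a^{t-1},\quad a'=a^t,\quad s=s(v^t),\quad s^*=s(v^*),\quad g=(y^t-\theta)_B.
$$
Let $\Pi$ now denote the projection defining $\ell(a)$. The noise $g$ is independent of $a$ and $B$. So, except with negligible probability,
$$
|(\Pi g)_i|\le L\sqrt{J\ell_i(a)}\le\kappa\,\omega_i(a)\qquad(i\in B).
$$
The second inequality uses $J\le L^2$ and $\omega_i\ge2\sqrt{\ell_id/n}$.

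The vector with entries $(v_i^t-v_i^*)/a_i=(s_i^*-s_i)/a_i$ lies in the range of $\Pi$. Consequently
$$
\sum_i\frac{g_i(v_i^t-v_i^*)}{a_i}\le\kappa\sum_i\frac{\omega_i(a)(s_i+s_i^*)}{a_i}.
$$
Step 2 of Algorithm 2, with $v=v^*$, reads
$$
\sum_i\frac{((v_i^t)_+-\theta_i-g_i)(v_i^t-v_i^*)}{a_i}
+\kappa\sum_i\frac{\omega_i(a)(s_i-s_i^*)}{a_i}
-4\kappa\sum_i\frac{\omega_i(a')(s_i-s_i^*)}{a_i'}\le1 .
$$
Combining the last two displays, and using $s_i\le2a_i'$, gives
$$
\sum_i\frac{D_i(v_i^t)}{a_i^{t-1}}+4\kappa m_t\le2\kappa m_{t-1}+17\kappa d .
$$
By (8), $m_0\le2d$. Induction now gives $m_t\le9d$ and
$$
\sum_i\frac{D_i(v_i^t)}{a_i^{t-1}}\le35\kappa d\qquad(1\le t\le J). \tag{9}
$$

**Averaging.** Unrolling step 3 gives $a^J=2^{-J}a^0+(1-2^{-J})s(\bar v)$. By (8), $a_i^J\le4L+(\bar v_i)_-$. Also $a^J\ge2^{t-J-1}a^{t-1}$ for every $t$. Convexity of $D_i$ and (9) give
$$
\sum_i\frac{D_i(\bar v_i)}{4L+(\bar v_i)_-}
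\le\sum_t\frac{2^{t-1}}{2^J-1}\sum_i\frac{D_i(v_i^t)}{a_i^J}
\le2\sum_t\sum_i\frac{D_i(v_i^t)}{a_i^{t-1}}\le70J\kappa d .
$$

Each term on the left is at least $((\bar v_i)_+-\theta_i)^2/(8L)$. For $\bar v_i\ge0$ this is an equality. For $\bar v_i<0$ we have $\theta_i\le2L$, and the term equals
$$
\theta_i\,\frac{\theta_i/2+(\bar v_i)_-}{4L+(\bar v_i)_-}\ge\frac{\theta_i^2}{8L}.
$$
The error on $B$ is therefore at most $560LJ\kappa d=O(L^5\sqrt{nd})$. ∎

### 4.6 Proofs of Theorem 1 and Corollary 1

**Splitting the labels.** We use a standard property of Gaussians. Suppose $Y\sim N(\theta,\gamma^2I)$, and let $G^1,\dots,G^k$ be independent $N(0,k\gamma^2I)$ vectors with average $\bar G$. A covariance computation shows that the vectors $Y+G^j-\bar G$ are independent, each with law $N(\theta,k\gamma^2I)$.

Assume first that $\gamma$ is known. Take $k=3\lceil2\log_2n\rceil$, divide the copies by $\gamma\sqrt k$, and group them into triples. The model is preserved because the ReLU is positively homogeneous.

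Run screening and fitting on each triple, and scale the output back. By Propositions 2 and 3, each run succeeds independently with probability at least $1/2$. So, with probability at least $1-n^{-2}$, some candidate $v'$ has
$$
{\rm PE}(v')=O\big(k\gamma^2L^{11}\sqrt{d/n}\big)=O\big(\gamma^2\sqrt{p/n}\,\log^7n\big). \tag{10}
$$

For unknown $\gamma$, do this for every value in a geometric grid of ratio $1+n^{-2}$ covering $[2^{-b},2^b]$. Discard runs with $K=\emptyset$. Replacing $\gamma$ by the nearest grid value changes the law of $Y$ by $O(n^{-3/2})$ in total variation. Thus some candidate satisfies (10) with probability $1-O(n^{-3/2})$. Return the vector $\hat v$ with the least objective value among the candidates and $0$.

**Selection.** As $v$ ranges over $V$, the set $\{i:v_i>0\}$ takes at most $(n+1)^d$ values, by Sauer's lemma. For each value, $v_+-\theta$ lies in a fixed subspace of dimension at most $d+1$. A chi-squared tail bound and a union bound give, with probability $1-n^{-2}$,
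$$
|\langle\epsilon,v_+-\theta\rangle|\le O\big(\gamma\sqrt{d\log n}\big)\,\|v_+-\theta\|_2\qquad\text{for all }v\in V .
$$
Hence, for some $\delta=O(\gamma^2d\log n/n)$ and all $v\in V$,
$$
\tfrac12{\rm PE}(v)-\delta\le z(v)-z(v^*)\le\tfrac32{\rm PE}(v)+\delta .
$$
Since $z(\hat v)\le z(v')$, we obtain
$$
{\rm PE}(\hat v)\le3\,{\rm PE}(v')+4\delta,\qquad z(\hat v)-z^{\rm OPT}\le\tfrac32{\rm PE}(v')+2\delta .
$$

Finally, $z(v^*)=\|\epsilon\|_2^2/n\ge3\gamma^2/4$ with probability $1-e^{-\Omega(n)}$. For $n\ge Cp\log n$, this gives $z^{\rm OPT}\ge z(v^*)-\delta\ge\gamma^2/2$. Theorem 1 now follows from (10). ∎

*Proof of Corollary 1.* Each set $\{x:(\hat f(x)-f^*(x))^2>r\}$ is a fixed Boolean combination of a bounded number of halfspaces. These sets form a class of VC dimension $O(p)$. With probability $1-1/n$, their empirical and true probabilities differ by $O(\sqrt{p\log n/n})$, uniformly over the class. Integrate over $r\in[0,\gamma^2]$ and apply Theorem 1. ∎

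### 4.7 Proof of Theorem 2

Put $\mu=1-2\eta$. Order the sample randomly, and add independent $N(0,1)$ noise to each label to obtain $y$. Run Algorithm 1 with $A_1=[n]$, $\rho_{\max}=\mu/(2\Lambda)$, and
$$
P_A=\{u\in\{0\}\times U_A:\ |u|\le1\},\qquad r_A(u)=(\mu-\Lambda\rho_A)|u| .
$$
This objective is a form of the leaky ReLU loss used in [10]. Let $\hat Y_i$ be the mark of $i$, or zero if $i$ is unmarked. We may assume $\|y\|_\infty\le L$, since the complementary event contributes negligibly to all expectations below.

**Termination.** Condition on the inputs. After a small change of $\beta_0^*$ that preserves all signs on the sample, no $v_i^*$ is zero. Let $f_A=w_A\circ v^*/\|w_A\circ v^*\|_1$. Then $\langle\mathbb Ey,f_A\rangle\ge\mu$.

Assume $\mathcal G$ and the conclusion of Proposition 1. For typical $\xi$, the perturbed objective at $f_A$ is at least $(3\Lambda/4-2L)\rho$. Since $r_A\ge0$, the maximizer $\tilde u$ satisfies $\langle y,\tilde u\rangle\ge(3\Lambda/4-4L)\rho$.

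Averaging over $\xi$ gives $\langle y,u\rangle\ge L\rho$. Thus $|u|\ge\rho\ge1/n$, and (4) holds.

So, except with negligible probability, every removed index is marked and the final set has $\rho_A>\mu/(2\Lambda)$. Call such a run *complete*. In a complete run, the final set satisfies $\mu|A|\le8\Lambda\sqrt{nd}$.

**Training error.** Comparing the maximizer with $0$ gives
$$
\langle y,\tilde u\rangle\ge\big(\mu-\Lambda\rho-\|\Pi(\xi+\xi')\|_\infty\big)|\tilde u|.
$$
We have $\mu-2\Lambda\rho\ge0$ and $\mathbb E_\xi|\tilde u|\ge|u|$. Hence, for typical $\xi'$,
$$
\langle y,u\rangle\ge(\mu-2\Lambda\rho)|u|-{\rm negl}.
$$
Multiply by $c_L$, apply (1), and sum over the rounds. For fixed $y$, this gives
$$
\mathbb E\sum_{i\ \rm marked}\big(y_i\hat Y_i-\mu+2\Lambda\rho_{(i)}\big)\ge-1.
$$
By (2) and the bound on the final set,
$$
\sum_iy_i\,\mathbb E\hat Y_i\ge\mu n-25\Lambda\sqrt{nd}-n\,\mathbb P(\text{run is not complete}\mid y). \tag{11}
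$$

**Leaving out one label.** Fix $y$ and $j$. For $s\in[0,1]$, let $\mathbb E_s$ refer to the run in which $y_j$ is replaced by $sy_j$. Let $\phi$ be any function of the full history with $|\phi|\le1$. By (5), (6) and $|y_j|\le L$,
$$
\Big|\frac{d}{ds}\mathbb E_s\phi\Big|\le\Lambda\,\mathbb E_s\big[|\phi|\rho_{(j)}\big]+{\rm negl}.
$$
First take $\phi=\rho_{(j)}$, which is at most $1/\Lambda$. Grönwall's inequality gives $\mathbb E_s\rho_{(j)}\le e\,\mathbb E_1\rho_{(j)}+{\rm negl}$. Next take $\phi=\hat Y_j$, which gives
$$
|\mathbb E_1\hat Y_j-\mathbb E_0\hat Y_j|\le e\Lambda\,\mathbb E_1\rho_{(j)}+{\rm negl}.
$$
By (2), replacing every $\mathbb E\hat Y_j$ in (11) by $\mathbb E_0\hat Y_j$ costs $O(L\Lambda\sqrt{nd})$.

For a sample $\mathcal S$ and a point $x$, let $h(x;\mathcal S)$ be the expected mark of $x$ when it is added to $\mathcal S$ with $y$-value zero. This function is symmetric in $\mathcal S$.

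Now average over the order and the added Gaussians. The run defining $\mathbb E_0\hat Y_j$ does not use $y_j$, so the average of $y_j\mathbb E_0\hat Y_j$ is $Y_jh(X_j;\mathcal S_{-j})$, where $\mathcal S_{-j}$ omits the $j$th example. By Markov's inequality, the probability of an incomplete run given $\mathcal S$ is at most $1/n$, except for a negligible fraction of samples. Outside that fraction,
$$
\frac1n\sum_jY_j\,h(X_j;\mathcal S_{-j})\ge\mu-O\big(L^{10}\sqrt{d/n}\big). \tag{12}
$$

**The classifier.** We convert (12) into a risk bound by the two-martingale argument of [21]. Let $\mathcal S_m$ denote the first $m$ examples. To classify $x$, choose an integer $m$ uniformly from $(n/2,n]$ and run the procedure on $\mathcal S_{m-1}$ and $x$. Output the mark of $x$, or a random sign if it is unmarked.

Consider the variables $Y_mh(X_m;\mathcal S_{m-1})\in[-1,1]$ under two filtrations.

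- Given $\mathcal S_{m-1}$, the $m$th variable has mean $\mathbb E_{X,Y}[Yh(X;\mathcal S_{m-1})]$.
- Given the unordered sample $\mathcal S_m$ and all later examples, its mean is the left side of (12) for $\mathcal S_m$.

Apply Azuma's inequality forwards for the first filtration and backwards for the second. With probability $1-n^{-2}$, the averages over $m$ of these two means differ by $O(\sqrt{\log n/n})$.

By (12), applied at each size $m$, the classifier has correlation at least $\mu-O(\sqrt{p/n}\log^5n)$ with $Y$, with probability at least $1-1/n$. Its error is $(1-\text{correlation})/2$, which proves the theorem. ∎
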